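# `cmecode`: sample size limits for selecting and de-aliasing conditional main effects

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much data is needed to select conditional main effects (CMEs). We study Gaussian linear models with at most one CME per interaction contrast and no parent–child pair. Coefficients are drawn independently from a symmetric density that is bounded, has finite variance and is bounded below near zero.

For sibling groups of size at most $d$ and noise level $\sigma$, the difficulty is governed by an explicit count $\Psi$. No method is uniformly consistent when $n\ll\sigma^2\Psi^2/d^3$. With bounded alias sets and a sparse eigenvalue condition, a new exhaustive-search rule, `cmecode`, is consistent once $n\gg\sigma^2d^7\Psi^2$ and $n$ suffices for an ordinary two-factor interaction analysis.

For equicorrelated observational data with $g$ active factors out of $p\ge 2g+d$ and fixed $\sigma$, the minimax sample size is $g^2\log p+g^24^d+4^{d+\min(d,g/2)}$, up to powers of $d$. For fixed $d$ and $\sigma$, an unreplicated regular resolution IV design with $N$ runs and order $N$ factors has a de-aliasing threshold of order $N^{1/(2\max(d,2))}$ groups. A random design of the same size handles any $g\ll\sqrt{N/\log N}$.

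## 1 Introduction

This paper asks when a model built from *main effects* (MEs) and *conditional main effects* (CMEs) can be recovered from data. For binary factors $A$ and $B$, the CME $A|B+$ acts like $A$ on the runs where $B$ is high and vanishes on the others. A selected CME makes a specific scientific claim: it names the gene that acts, the gene that switches it, and whether the switch activates or inhibits. One would like to know how many observations such a claim requires.

Wu (2015) proposed CMEs as a way to separate fully aliased two-factor interactions (2FIs) without follow-up runs. Su and Wu (2017) turned this into an analysis strategy (see also Wu, 2018), and Sabbaghi (2020) worked out the partial aliasing algebra of CMEs. For observational data, Mak and Wu (2019) showed that the LASSO can be inconsistent and introduced the bi-level method `cmenet`. Xie and Deng (2026) extended it to adaptive weights and generalized linear models. To our knowledge, no necessary sample size for CME selection has been established, and no method has been shown to attain one. General support recovery theory (Wainwright, 2009; Zhang, 2010) needs small sets of columns to be well conditioned, whereas $A$, $A|B+$ and $A|B-$ are linearly dependent.

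We answer the question for *simple* models, which have no parent–child pair and use each interaction contrast at most once. Throughout, the noise is Gaussian and the coefficients are random with a symmetric density (condition (A) below). There are three main findings.

1. For each pattern of active contrasts and group sizes, a count $\Psi$ gives the extra sample size that CME analysis needs beyond 2FI analysis (Theorems 1 and 2). For well-conditioned designs with bounded alias sets, the two bounds match up to a power of the largest group size $d$, and $d\le\log_2\Psi$.
2. In equicorrelated observational data, the minimax sample size is exponential in $d$ (Theorem 3). It grows like $4^d$ for one sibling group, and like $16^d$ when $2d+1$ groups may condition on one another.
3. De-aliasing without extra runs is possible. For fixed $d$ and noise level, we find the exact order of its capacity in every regular resolution IV design whose number of factors is proportional to its run size (Theorem 4).

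The proofs adapt several known ideas. The crowding of signed sums is the phenomenon behind random number partitioning (Karmarkar et al., 1986; Borgs et al., 2001; Kızıldağ, 2023). Our criterion is a description length, analyzed through Kraft's inequality as in Barron and Cover (1991). Splitting the difference of two solutions into connected pieces is standard for planted matchings (Ding et al., 2023). The main new work lies in controlling linear dependence between rival CME models, and in summing over rivals without losing a power of the number of groups.

Section 2 sets up the problem and characterizes identifiability. Section 3 gives the lower bound, and Section 4 the selection rule. Section 5 applies both to observational data and regular designs, and Section 6 concludes. All proofs are in the appendices.

## 2 Background and motivation

### 2.1 CMEs and alias sets

Let $\mathbf x_1,\dots,\mathbf x_p\in\{-1,+1\}^n$ be the factor columns, with $p\ge3$. We partition the pairs of factors into *alias sets* in one of two ways.

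- For observational data or a nonregular design, each pair forms its own set.
- For a regular design of resolution at least IV, possibly replicated, pairs with fully aliased 2FIs form one set. Such pairs are disjoint.

Each alias set $u$ has a column $\mathbf z_u$, with $\mathbf x_j\circ\mathbf x_k=\pm\mathbf z_u$ for $\{j,k\}\in u$. Let $\ell$ be the largest size of an alias set. Write $j\sim u$ if $j$ belongs to a pair in $u$, and let $\Gamma$ be the resulting bipartite graph. Every factor has $p-1$ neighbors in $\Gamma$.

The column of $J|K\pm$ is $(\mathbf x_j\pm\mathbf x_j\circ\mathbf x_k)/2$, which we double for convenience. A CME is then a triple $(j,u,s)$ with $j\sim u$ and $s=\pm1$, and its column is $\mathbf x_j+s\mathbf z_u$. We call $j$ its *parent* and $s$ its *level*. CMEs with the same parent are *siblings*, and the two CMEs on one edge of $\Gamma$ are *twins*. A CME and the ME of its parent form a *parent–child pair*.

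A model $\mathcal A$ is a set of MEs and CMEs. It generates the response

$$\mathbf y=\mu\mathbf 1+\sum_j a_j\mathbf x_j+\sum_u b_u\mathbf z_u+\sigma\boldsymbol\xi,\qquad \boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I_n).\tag{1}$$

An ME with coefficient $\beta$ adds $\beta$ to $a_j$. A CME $(j,u,s)$ with coefficient $\beta$ adds $\beta$ to $a_j$ and $s\beta$ to $b_u$. We call $\theta=(a,b)$ the *contrast vector*.

### 2.2 Identifiability

Call $\mathcal A$ *identifiable* if, for almost all coefficients, no other model with at most $|\mathcal A|$ effects gives the same contrast vector. The CME columns form the incidence matrix of a signed graph, so the following criterion is an application of the linear algebra in Zaslavsky (1982).

**Proposition 1 (Identifiable models).** *Draw each CME of $\mathcal A$ as an edge of $\Gamma$. Then $\mathcal A$ is identifiable if and only if it has no twins, it has no parent–child pair, and every component of the drawn graph is an induced tree of $\Gamma$.*

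**Definition 1 (Simple model).** *A model is* simple *if it has no parent–child pair and at most one CME on each alias set.*

The second requirement is the restriction to one CME per family in Su and Wu (2017). Any number of siblings is allowed. The components of a simple model are stars, so it is identifiable however heavy the aliasing.

Let $G$ be the set of *active* factors of a simple model, meaning its MEs and parents, and let $E$ be the alias sets it uses. We call $(G,E)$ its *footprint*. This is what a correct 2FI analysis reports.

Simple models with this footprint correspond to pairs $(\pi,s)$, where $\pi:E\to G$ satisfies $\pi(u)\sim u$ and $s\in\{\pm1\}^E$. The parents are $P=\pi(E)$, and the other factors of $G$ are MEs. Put $g=|G|$ and $d_j=|\pi^{-1}(j)|$, and let $d\ge1$ be an upper bound on the $d_j$. Then

$$b_u=s_u\beta_u\quad(u\in E),\qquad a_j=\sum_{\pi(u)=j}s_ub_u\quad(j\in P).\tag{2}$$

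Equation (2) shows where the difficulty lies. Given the footprint, each sibling group supplies a single equation. That equation must reveal both the members of the group and all their levels.

### 2.3 Assumptions

Some coefficient values make two simple models agree exactly, so we average over coefficients.

**(A)** The coefficients are independent of each other, of the design and of the noise. They have a fixed symmetric density $f$, with $L=\sup f<\infty$ and variance $v<\infty$, which is bounded away from zero near the origin.

Below, $C$ denotes constants depending only on $f$. The probability $\mathbb P_{\mathcal A}$ covers both coefficients and noise, and $x\ll y$ means $x/y\to0$.

Symmetry matters. If siblings were known to share a sign, their levels could be read from the signs in (2). Positivity near zero is used only in lower bounds, and only for groups of size one.

The upper bounds also need a condition on the ordinary ME and 2FI columns.

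**(B)** For given $q$ and $c>0$, any set of at most $2q$ of the centered columns $\mathbf x_j,\mathbf z_u$ has Gram matrix $\succeq cn\mathbf I$.

Regular designs of resolution at least IV satisfy (B) with $c=1$. In the *latent model* of Mak and Wu (2019), the rows are signs of independent centered equicorrelated normal vectors with correlation $\rho$.

**Proposition 2 (Latent model).** *For $0\le\rho<1$ there is a constant $C_\rho$ such that, if $n\ge C_\rho q^2\log(np)$, then (B) holds with $c=\frac12(1-\frac2\pi\sin^{-1}\rho)^2$ with probability at least $1-1/n$.*

## 3 Sample size: Lower bound framework

### 3.1 Counting rival models

The *type* $\mathcal T$ of a simple model is the set of simple models with the same footprint and the same sizes $(d_j)_{j\in G}$.

For nonempty $U\subseteq P$, put $d(U)=\sum_{j\in U}d_j$. Let $R_\pi(U)$ count the ways to redistribute the alias sets $\pi^{-1}(U)$ among $U$, so that each goes to an adjacent factor and each $j$ again receives $d_j$ of them.

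**Definition 2 (Ambiguity).** *The ambiguity of a type is $\Psi=W+\Lambda$, where*

$$W=\sum_{j\in P}2^{d_j},\qquad \Lambda=\max_{\pi,\,U}\big\{2^{d(U)}R_\pi(U)\big\}^{1/|U|}.$$

*The maximum runs over the maps $\pi$ of that type and nonempty $U\subseteq P$. If there is no CME, set $W=\Lambda=0$.*

Here $W$ counts the ways to choose the levels of one group, and $\Lambda$ is the largest number of rival models per available equation. If no parent is adjacent to an alias set of another parent, then $R_\pi\equiv1$ and $W\le\Psi\le2W$.

### 3.2 Impossibility of selection

**Theorem 1 (Necessary sample size).** *Assume (A). Take any sequence of designs, types and noise levels with $n\ge\sigma^2$ and $n\ll\sigma^2\Psi^2/d^3$. Then*

$$\sup_{\hat{\mathcal A}}\ \min_{\mathcal A\in\mathcal T}\ \mathbb P_{\mathcal A}(\hat{\mathcal A}=\mathcal A)\to0,$$

*where the supremum is over all selection rules, including those that know $\mathcal T$, $f$ and $\sigma$.*

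The theorem applies to `cmenet` under any tuning, and it holds even for a full factorial. The obstruction therefore remains when the factors are uncorrelated and the 2FI analysis is known exactly. In a large group, even a single level cannot be determined.

**Proposition 3 (Activation versus inhibition).** *Assume (A), and let the levels of the $d_j$ CMEs with parent $j$ in a simple model be independent fair signs. Even if the rest of the model is known, the expected fraction of these levels that any rule gets right is at most*

$$\frac12+\left\{\frac{\log(1+nvd_j/\sigma^2)}{4d_j}\right\}^{1/2}.$$

## 4 `cmecode`: Selection framework

### 4.1 Selection criterion

The rule takes $\sigma$, $L$, $c$, $q$ and $d$ as inputs. It is not told the type.

**Stage 1.** Let $p'\le p^2$ be the number of columns $\mathbf x_j,\mathbf z_u$. Among sets $S$ of at most $q$ columns, minimize

$$\mathrm{RSS}(S)+33\sigma^2|S|\log(np'),$$

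where the fit includes an intercept. Take the minimizer as the footprint, and let $(\hat a,\hat b)$ be its least squares estimate.

**Stage 2.** Put $\eta^2=(d+1)\sigma^2/(cn)$. For a simple model $\mathcal B=(\pi',s')$ with this footprint, the residual of a parent $j$ is

$$r_j(\mathcal B)=\hat a_j-\sum_{\pi'(u)=j}s'_u\hat b_u.$$

Let $U$ be a set of $m$ parents of $\mathcal B$. Suppose they own $D$ alias sets in total, and let $\nu$ be the number of factors of $G$ adjacent to those sets. Define the score

$$Q(\mathcal B,U)=\binom{\nu}{m}\binom{D-1}{m-1}R_{\pi'}(U)\,(4L\eta)^m\exp\Big\{\sum_{j\in U}|r_j(\mathcal B)|/\eta\Big\}.\tag{3}$$

The first three factors pay for naming the parents, the group sizes and the groups. The fourth rewards the $m$ main effect contrasts that the model predicts, and the last measures lack of fit.

To compare $\mathcal A=(\pi,s)$ with $\mathcal B=(\pi',s')$, form a graph on $G$ by joining $\pi(u)$ to $\pi'(u)$ for every $u\in E$. Each component $H$ satisfies $\pi^{-1}(H)=\pi'^{-1}(H)$. Call $H$ *disputed* if the models differ, in parent or level, on one of these alias sets. We say that $\mathcal A$ *beats* $\mathcal B$ if

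$$Q(\mathcal A,H\cap\pi(E))<Q(\mathcal B,H\cap\pi'(E))\quad\text{for every disputed }H.$$

At most one model beats all others. `cmecode` returns that model, and reports failure if there is none.

### 4.2 Selection consistency

Write $\bar d=\max(d,2)$.

**Theorem 2 (Sufficient sample size).** *Assume (A) and (B). For every simple model with $|G|+|E|\le q$ and all $d_j\le d$, the output of* `cmecode` *satisfies*

$$\mathbb P_{\mathcal A}(\hat{\mathcal A}\ne\mathcal A)\le\frac1n+\frac{C\sigma}{\sqrt{cn}}\Big[q\sqrt{\log(np)}+d^{3/2}\min\big\{C^\ell d^2\Psi,\ \ g^2\Lambda,\ \ 2^dg^{\bar d}\big\}\Big].$$

The term in $q$ is the cost of the 2FI analysis in Stage 1. When $\ell$ and $1/c$ are bounded, the remaining term vanishes for $n\gg\sigma^2d^7\Psi^2$. This matches Theorem 1 for every type, up to a factor $d^{10}$. That factor is constant for bounded groups, and at most $(\log_2\Psi)^{10}$ when $d=\max_jd_j$.

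The other two entries of the minimum do not involve $\ell$. In particular, under arbitrary aliasing, $\sigma^2\Lambda^2$ gives the cost of Stage 2 up to a polynomial in $g$ and $d$.

### 4.3 A fast second stage

Both stages above are exhaustive searches. Stage 1 is an ordinary sparse regression, and any method that recovers the footprint can replace it. When $\ell=1$, Stage 2 also has a fast substitute.

Join two factors of $G$ if their pair lies in $E$. By repeatedly removing a vertex of least degree, order $G$ so that each factor has at most $\Delta$ later neighbors. We have $\Delta\le2d$, since any $m$ factors span at most $dm$ edges.

Visit the factors in this order. At $j$, call an unclaimed adjacent alias set *private* if it is adjacent to no later factor. List all nonempty signed groups of unclaimed adjacent sets that contain every private one. A group *passes* if its residual is at most $\eta\sqrt{2\log n}$ in absolute value. If exactly one passes, assign it to $j$. If none passes, declare $j$ an ME. Otherwise report failure.

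**Proposition 4 (Peeling).** *Suppose $\ell=1$ and the assumptions of Theorem 2 hold. Run on the true footprint, peeling returns $\mathcal A$ after examining at most $3^\Delta(W+g)$ groups, except with probability at most*

$$2g/n+C\,3^\Delta(W+g)\,\eta\sqrt{\log n}.$$

For bounded $\Delta$, peeling thus loses at most a factor $\log n$ in sample size against Theorem 2.

## 5 Observational data and regular designs

Let $\mathcal M(g,d)$ be the class of simple models with at most $g$ active factors and at most $d$ siblings per group. Along a sequence of problems, we say that selection *succeeds* if `cmecode`, with $q=g(d+1)$, has error tending to zero uniformly over $\mathcal M(g,d)$. We say that it is *impossible* if every rule has worst-case success probability tending to zero.

### 5.1 Observational data

**Theorem 3 (Minimax sample size).** *Assume (A) and the latent model, with $\rho\in[0,1)$ and $\sigma$ fixed. Let $p\to\infty$ with $p\ge2g+d$, and put*

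$$n^*=g^2\log p+g^24^d+4^{\,d+\min(d,\,g/2)}.$$

*Selection succeeds if $n\gg d^7n^*$, and is impossible if $n\ll d^{-5}n^*$.*

The three terms pay for finding the interacting pairs, finding the levels, and deciding which factor of each pair is the parent. For a single group with $\log p\ll n/\log^7 n$, the largest recoverable number of siblings is $(\frac12+o(1))\log_2n$, provided $p$ is large enough to contain such a group. This limits what the CME coupling principle of Mak and Wu (2019) can deliver, because coupling favors large sibling groups.

### 5.2 De-aliasing in regular designs

**Theorem 4 (De-aliasing capacity).** *Assume (A), and fix $d$, $\sigma$ and $\alpha>0$. Take any sequence of regular resolution IV designs with $N\to\infty$ distinct runs, each replicated $n/N$ times, and $p\ge\alpha N$ factors. Let $g^2\ll N$. Selection succeeds if $n\gg g^{2\bar d}$, and is impossible if $n\ll g^{2\bar d}$.*

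For an unreplicated design, the threshold is therefore

$$g\asymp N^{1/(2\max(d,2))}.$$

Impossibility extends to all larger $g$, since $\mathcal M(g,d)$ grows with $g$. Thus the proposal of Wu (2015) is sound for simple models: a growing number of fully aliased interactions can be resolved without an extra run.

Full aliasing nevertheless has a high price. By Theorem 3 with $\rho=0$, a random $N\times p$ sign matrix succeeds whenever $g\ll\sqrt{N/\log N}$. With three siblings per group, the regular design stops at order $N^{1/6}$.

When $d=1$ we have $\Psi\le4g$, yet Theorem 4 requires order $g^4$ observations. Hence the dependence on $\ell$ in Theorem 2 cannot simply be dropped. The extra cost comes from swapping two nearly equal coefficients, as in one-dimensional planted matching (Kunisky and Niles-Weed, 2022).

## 6 Conclusion and future work

For simple models with random symmetric coefficients, we have given necessary and sufficient sample sizes for CME selection. They match up to powers of $d$ for equicorrelated observational data. For fixed $d$, they match in order for regular designs with a proportional number of factors.

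Three questions remain open. First, we do not know whether `cmenet`, or any polynomial-time method, attains the bound when many parents condition on one another. Second, under heavy aliasing our bounds for an individual type differ by a polynomial in $g$ and $d$. Third, Proposition 1 admits identifiable models that are not simple, such as $\{A|B+,B|A+\}$, and our upper bounds do not cover them.

## References

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37:1034–1054.

Borgs, C., Chayes, J., and Pittel, B. (2001). Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures & Algorithms*, 19:247–288.

Ding, J., Wu, Y., Xu, J., and Yang, D. (2023). The planted matching problem: sharp threshold and infinite-order phase transition. *Probability Theory and Related Fields*, 187:1–71.

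Karmarkar, N., Karp, R. M., Lueker, G. S., and Odlyzko, A. M. (1986). Probabilistic analysis of optimum partitioning. *Journal of Applied Probability*, 23:626–645.

Kızıldağ, E. C. (2023). Planted random number partitioning problem. arXiv:2309.15115.

Kunisky, D. and Niles-Weed, J. (2022). Strong recovery of geometric planted matchings. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*.

Mak, S. and Wu, C. F. J. (2019). cmenet: a new method for bi-level variable selection of conditional main effects. *Journal of the American Statistical Association*, 114:844–856.

Sabbaghi, A. (2020). An algebra for the conditional main effect parameterization. *Statistica Sinica*, 30:903–924.

Schrijver, A. (1983). Bounds on the number of Eulerian orientations. *Combinatorica*, 3:375–380.

Su, H. and Wu, C. F. J. (2017). CME analysis: a new method for unraveling aliased effects in two-level fractional factorial experiments. *Journal of Quality Technology*, 49:1–10.

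Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Transactions on Information Theory*, 55:5728–5741.

Wu, C. F. J. (2015). Post-Fisherian experimentation: from physical to virtual. *Journal of the American Statistical Association*, 110:612–620.

Wu, C. F. J. (2018). A fresh look at effect aliasing and interactions: some new wine in old bottles. *Annals of the Institute of Statistical Mathematics*, 70:249–268.

Xie, K. and Deng, X. (2026). Adaptive bi-level variable selection of conditional main effects for generalized linear models. arXiv:2603.06871.

Zaslavsky, T. (1982). Signed graphs. *Discrete Applied Mathematics*, 4:47–74.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *The Annals of Statistics*, 38:894–942.

# Appendices

## A Proof of Proposition 1

Identify each effect with its contrast vector. We first show that $\mathcal A$ is identifiable exactly when

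$(*)$ its effects are linearly independent and their span contains no other effect.

If $(*)$ fails, we can delete or exchange one effect without changing the span. If $(*)$ holds, a model $\mathcal B$ with $|\mathcal B|\le|\mathcal A|$ whose span contains that of $\mathcal A$ must equal $\mathcal A$. Each of the finitely many other models with at most $|\mathcal A|$ effects therefore matches $\mathcal A$ only on a null set of coefficients.

Consider a tree $T$ in $\Gamma$ with one CME per edge. Removing leaves shows that these CMEs are independent. Choose signs $w$ on the nodes of $T$ with $w_j+sw_u=0$ for each of its CMEs $(j,u,s)$. By dimension, the CMEs span exactly the vectors supported on $T$ and orthogonal to $w$. So for each edge of $\Gamma$ with both ends in $T$, exactly one of its two CMEs lies in the span.

*Necessity.* Any two of the three effects $J$, $(j,u,+)$, $(j,u,-)$ span the third. Twins and parent–child pairs therefore violate $(*)$. If a component is not an induced tree, take a spanning tree and another edge of $\Gamma$ between its nodes. One CME on that edge lies in the span of the tree, which again violates $(*)$.

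*Sufficiency.* The trees and MEs occupy disjoint coordinates, so the effects are independent. An effect in the span that touches a tree must have two nodes in it. Since the tree is induced, that effect is one of its CMEs. An effect in the span that touches no tree is an ME of $\mathcal A$. ∎

## B Proof of Proposition 2

Given the common latent factor of a row, its entries $x_j$ are independent with a common mean $\omega$. The variable $\omega$ is symmetric, and $\mathbb E\omega^2=\mathbb Ex_1x_2=\frac2\pi\sin^{-1}\rho$.

Expanding $F=\sum_j a_jx_j+\sum_{j<k}b_{jk}x_jx_k$ in the variables $x_j-\omega$ gives

$$\operatorname{Var}(F\mid\omega)=(1-\omega^2)\sum_j\Big(a_j+\omega\sum_{k\ne j}b_{jk}\Big)^2+(1-\omega^2)^2\|b\|^2.$$

The cross terms are odd in $\omega$ and have mean zero. By Jensen's inequality, $\operatorname{Var}F\ge(1-\mathbb E\omega^2)^2\|\theta\|^2$.

By Hoeffding's inequality, with probability at least $1-1/n$ all sample covariances of the columns are within $O(\sqrt{\log(np)/n})$ of their population values. The eigenvalues of a block of order at most $2q$ then move by $O(q\sqrt{\log(np)/n})$. ∎

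## C Proof of Theorem 1 and Proposition 3

**Lemma 1.** *(a) Under (A), any $r$ linearly independent integer linear forms in the coefficients have joint density at most $L^r$.*

*(b) Suppose $M$ equally likely laws $\mathcal N(\mathbf m_i,\sigma^2\mathbf I)$ have means within distance $\delta$ of each other. Then no rule identifies $i$ with probability above $1/M+\delta/(2\sigma)$.*

*Proof.* For (a), choose $r$ coefficients on which the forms have nonzero determinant, and condition on the rest. The determinant is at least one in absolute value. For (b), Pinsker's inequality puts each law within total variation $\delta/(2\sigma)$ of the first. ∎

We bound the average success probability under two priors on $\mathcal T$. They depend only on $\Gamma$ and $\mathcal T$, so the bounds also hold for random designs. By symmetry of $f$, the $b_u$ are independent with density $f$ under every model in $\mathcal T$. Hence $b$ is independent of the randomly drawn model. We reveal $\mu$, $b$ and the ME coefficients, which can only help the rule.

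**Step 1: the term $\Lambda$.** Take $\pi$ and $U$ attaining $\Lambda$, and put $m=|U|$. Fix the model outside $U$, and draw uniformly among the $\Lambda^m$ redistributions and level choices inside $U$. After subtracting known terms, the data are $\mathbf X_Ua+\sigma\boldsymbol\xi$, where $a\in\mathbb R^m$ and $\mathbb E\|a\|^2\le mdv$.

Let $\varphi_a$ be the density of these data, and let $\bar\varphi$ be the mixture of $\varphi_{a'}$ over $a'\sim\mathcal N(0,T\mathbf I)$. As a function of $a'$, the product $\varphi_{a'}(\mathbf y)e^{-\|a'\|^2/2T}$ is Gaussian with precision $\mathbf X_U^\top\mathbf X_U/\sigma^2+\mathbf I/T$. Its maximum is at least its value at $a$. Integrating and applying Hadamard's determinant inequality gives

$$\varphi_a\le(1+nT/\sigma^2)^{m/2}\,e^{\|a\|^2/2T}\,\bar\varphi.$$

By Markov's inequality, $\|a\|^2>mT$ has probability at most $dv/T$. Given $b$, the decision regions of the $\Lambda^m$ models are disjoint. The success probability is therefore at most

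$$dv/T+\{e(1+nT/\sigma^2)/\Lambda^2\}^{m/2}.$$

Put $\gamma=nd/(\sigma^2\Lambda^2)$ and $T=d\gamma^{-1/3}$. For $\gamma\le1$ we have $nT/\sigma^2\ge1$, so the quantity in braces is at most $2e\gamma^{2/3}$. Hence

$$\mathbb P(\text{success})\le C\gamma^{1/3}.\tag{4}$$

**Step 2: the term $W$.** Fix $\pi$, draw all levels uniformly, and let $0<h\le1/\Lambda$. Then $2^{d_j}h\le1$ for every parent. We claim that, with probability at least $2^{d_j}h/(Cd)$, some nonempty subset $I$ of the group of $j$ satisfies $|\sum_{u\in I}\beta_u|\le h$.

For $d_j=1$ this follows from (A). For $d_j\ge2$, let $Y$ count the nonempty subsets of even size with this property. There are at least $2^{d_j}/4$ candidates.

By symmetry, each candidate sum is distributed as the difference of two independent copies of a centered variable with variance at most $dv$. Half the mass of that variable lies in at most $C\sqrt d/h$ intervals of length $h$. By Cauchy–Schwarz, the two copies share an interval with probability at least $h/(C\sqrt d)$. Thus $\mathbb EY\ge2^{d_j}h/(C\sqrt d)$.

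Distinct nonempty subsets give linearly independent forms, so Lemma 1(a) yields $\mathbb EY^2\le\mathbb EY+4^{d_j}(2Lh)^2$. Therefore

$$\frac1{\mathbb P(Y>0)}\le\frac{\mathbb EY^2}{(\mathbb EY)^2}\le\frac{C\sqrt d}{2^{d_j}h}+Cd\le\frac{2Cd}{2^{d_j}h},$$

which proves the claim.

For each parent, lay an independent, uniformly shifted grid of mesh $4h$ on the line. Call $j$ *ambiguous* if the cell containing $a_j$ contains $\sum_{\pi(u)=j}s'_ub_u$ for at least two sign vectors $s'$. Flipping the levels in a set $I$ as above moves $a_j$ by at most $2h$, and so keeps it in its cell with probability at least $1/2$. The number $Z$ of ambiguous parents is thus a sum of independent indicators, with $\mathbb EZ\ge Wh/(Cd)$.

Reveal the grids and the cell of each $a_j$. These determine which parents are ambiguous. If $Z\ge K$, also reveal all levels except those of the first $K$ ambiguous parents. At least $2^K$ equally likely models remain, and their means are within $4hK\sqrt n$ of each other. By Lemma 1(b),

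$$\mathbb P(\text{success})\le\mathbb P(Z<K)+2^{-K}+2hK\sqrt n/\sigma.\tag{5}$$

**Step 3: combining the bounds.** Let $\varepsilon=\sqrt{nd^3}/(\sigma\Psi)\to0$. Fix $K$, and then a sufficiently large $M$.

If $W<Md\Lambda$, then $\Psi\le2Md\Lambda$. So $\gamma\le4M^2\varepsilon^2$, and (4) tends to zero.

Otherwise $W\ge\Psi/2$, and $h=Md/W$ is at most $1/\Lambda$. Then $\mathbb EZ\ge M/C$ and $h\sqrt n/\sigma\le2M\varepsilon$. By Chebyshev's inequality, (5) is at most $C/M+2^{-K}+4KM\varepsilon$.

Taking the limit along the sequence, then $M\to\infty$, then $K\to\infty$, proves Theorem 1. ∎

**Proof of Proposition 3.** Reveal $b$ and all coefficients outside the group. The data reduce to $a_j\mathbf x_j+\sigma\boldsymbol\xi$, with $\mathbb Ea_j^2=vd_j$. Suppose level $u$ is guessed correctly with probability $1/2+\delta_u$. The inequalities of Fano and Pinsker, independence of the levels, and the Gaussian channel bound give

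$$2\sum_u\delta_u^2\le\sum_uI(s_u;\mathbf y,b)\le I(s;\mathbf y\mid b)\le\tfrac12\log(1+nvd_j/\sigma^2).$$

Cauchy–Schwarz completes the proof. ∎

## D Proof of Theorem 2

We bound the error of Stage 1, and add the error of Stage 2 when it is run on the true footprint.

### D.1 Stage 1

Let $F$ be the true footprint and $\theta_{\min}$ the smallest absolute entry of $\theta$ on $F$. For $S\neq F$ with $|S|\le q$, put $i=|F\setminus S|$ and $k=|S\setminus F|$. Let $\Pi_S$ project onto the centered columns in $S$. By (B) and the inequality $\|x+y\|^2\ge\frac12\|x\|^2-\|y\|^2$,

$$\mathrm{RSS}(S)-\mathrm{RSS}(F)\ge\tfrac12cn\,i\,\theta_{\min}^2-\sigma^2\|(\Pi_{S\cup F}-\Pi_S)\boldsymbol\xi\|^2-\sigma^2\|(\Pi_{S\cup F}-\Pi_F)\boldsymbol\xi\|^2.$$

The two squared norms are chi-squared with $i$ and $k$ degrees of freedom. There are at most $(p')^t$ sets with $i+k=t$, and $\mathbb P(\chi_t^2>x)\le2^{t/2}e^{-x/4}$. So, with probability at least $1-1/n$, both squared norms are at most $16(i+k)\log(np')$ for every $S$.

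On this event, $F$ is the unique minimizer provided $cn\theta_{\min}^2>130\sigma^2\log(np')$. By Lemma 1(a), this proviso fails with probability at most $Cq\sigma\sqrt{\log(np)/(cn)}$.

### D.2 The rank of a rival

Let $\mathcal A=(\pi,s)$ be the true model, $\mathcal B=(\pi',s')$ a rival, and $H$ a disputed component. Put $U=H\cap\pi(E)$ and $U'=H\cap\pi'(E)$, with sizes $m$ and $m'$.

For $j\in U'$, the residual $r_j(\mathcal B)$ is a function of the noise plus the integer form

$$\lambda_j=a_j-\sum_{\pi'(u)=j}s'_us_u\beta_u.$$

**Lemma 2.** *The forms $(\lambda_j)_{j\in U'}$ have rank $m'$ or $m'-1$. In the second case $U'=U=H$ and $m\ge2$, and there is $w\in\{\pm1\}^U$ with $s'_u=s_uw_{\pi(u)}w_{\pi'(u)}$ for all $u\in\pi^{-1}(U)$.*

*Proof.* Suppose $\sum_{j\in U'}w_j\lambda_j=0$, and set $w_j=0$ on $H\setminus U'$. The weight of $\beta_u$ gives $w_{\pi(u)}=s_us'_uw_{\pi'(u)}$. Since $H$ is connected, one entry determines $w$, and $|w_j|$ is constant on $H$. So the rank is at least $m'-1$.

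If $w\ne0$, then $U'=H$. A factor $j\in U'\setminus U$ is a true ME, and the weight of its coefficient would force $w_j=0$. Hence $U=H$. Finally, $m=1$ would give $s'=s$ and $\pi'=\pi$ on the component, which would then not be disputed. ∎

Call the rival *deficient* on $H$ in the second case.

Define a digraph $\mathcal D$ on $P$, with an arc $i\to j$ when $j\ne i$ and $j\sim u$ for some $u\in\pi^{-1}(i)$. Call $U$ *linked* if $|U|\ge2$ and $\mathcal D[U]$ is weakly connected. By Lemma 2, deficient rivals occur only on linked sets.

### D.3 Summing over rivals

Write $R=R_\pi$, and fix a nonempty $U\subseteq P$. The numbers $\nu$ and $D=d(U)$ in (3) are the same for the truth and for every rival on a component with true parents $U$. The rival's score depends only on its restriction to $\pi^{-1}(U)$, so we sum over these restrictions.

The score $Q(\mathcal A,U)$ depends only on the noise. By (B), each sum $\sum_{j\in U}\pm r_j(\mathcal A)$ is centered normal with variance at most $m\eta^2$. Summing over the signs gives

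$$\mathbb E\exp\Big\{\sum_{j\in U}|r_j(\mathcal A)|/\eta\Big\}\le(2\sqrt e)^m.\tag{6}$$

Now condition on the noise. If a rival's forms have rank $r$, keep $r$ independent ones and apply Lemma 1(a). This gives

$$\mathbb E\Big[\exp\Big\{-\sum_{j\in U'}|r_j(\mathcal B)|/\eta\Big\}\ \Big|\ \boldsymbol\xi\Big]\le(2L\eta)^r.$$

For each $m'$ there are at most $\binom\nu{m'}$ parent sets and $\binom{D-1}{m'-1}$ size vectors. For each such choice, the values $1/R_{\pi'}(U')$ sum to at most one over $\pi'$. There are $2^D$ level vectors. The rivals of full rank therefore satisfy

$$\sum\mathbb E[1/Q(\mathcal B,U')\mid\boldsymbol\xi]\le2^D\sum_{m'\ge1}2^{-m'}\le2^D.$$

A deficient rival has $U'=U$, and each $\pi'$ admits at most $2^{m-1}$ deficient level vectors. The corresponding sum is thus at most $\{4L\eta\binom\nu m\}^{-1}$.

An error in Stage 2 requires $Q(\mathcal A,U)/Q(\mathcal B,U')\ge1$ for some $U$ and some rival. We apply Markov's inequality to each ratio, together with (6). Since $D\le dm$, the quantity $(2\sqrt e)^m\binom{D-1}{m-1}$ is at most $(8e^2d)^m$, and at most $(8e^2d)^{m-1}$ when $m\ge2$. With $t=32e^2Ld\eta$, the error of Stage 2 is at most $\Sigma_1+\Sigma_2$, where

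$$\Sigma_1=\sum_{U\ne\emptyset}\binom\nu m2^{d(U)}R(U)\,t^m,\qquad\Sigma_2=\sum_{U\text{ linked}}R(U)\,t^{m-1}.\tag{7}$$

Note that $t\le Cd^{3/2}\sigma/\sqrt{cn}$. It remains to bound (7) in three ways. In each we may assume that the ratio of the geometric series is at most $1/2$, since otherwise the claimed bound exceeds one.

### D.4 Bounds under arbitrary aliasing

We have $R(U)\le m^{d(U)}\le2^{(m-1)d(U)}$. Therefore $R(U)^m\le\{2^{d(U)}R(U)\}^{m-1}$, and

$$2^{d(U)}R(U)\le\Lambda^m,\qquad R(U)\le\Lambda^{m-1}.\tag{8}$$

There are at most $g^m$ sets of size $m$, and $\binom\nu m\le g^m$. Also $m\le2(m-1)$ for linked sets. Each sum in (7) is thus at most $\sum_{i\ge1}(g^2\Lambda t)^i$. This gives the second entry of the minimum.

For the third entry, bound both the number of sets and $\binom\nu m$ by $(eg/m)^m$, and use $R(U)\le m^{dm}\le(2m)^{d(m-1)}$. Put

$$\tau_m=(eg/m)^2(2m)^dt\le e^22^dg^{\bar d}t.$$

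Sets of size $m$ contribute at most $\tau_m^m$ to $\Sigma_1$ and at most $\tau_m^{m-1}$ to $\Sigma_2$. Summing over $m$ gives the third entry.

### D.5 The bound in terms of $\Psi$

Put $B=2e\ell d$. We use four facts.

1. Each alias set has at most $2\ell$ neighbors. So $\mathcal D$ has out-degree at most $2\ell d$, and $\binom\nu m\le B^m$.
2. At most $B^{m-1}$ strongly connected $m$-sets contain a given vertex. Indeed, each has a spanning out-tree from that vertex, and the number of $k$-ary trees on $m$ nodes is $\frac1m\binom{km}{m-1}\le(ek)^{m-1}$.
3. $R(U)$ is the product of $R(V)$ over the strong components $V$ of $\mathcal D[U]$. In a redistribution that preserves sizes, the arcs $\pi(u)\to\pi'(u)$ have equal in-degree and out-degree at each vertex. Every such arc therefore lies on a directed cycle.
4. $R(U)\le2^{\ell m(m-1)}$.

To prove fact 4, note that if $\{i,k\}$ and $\{j,l\}$ are distinct aliased pairs, then $\{k,l\}$ is aliased with $\{i,j\}$. So two factors have at most $2\ell$ common neighbors. If $u\in\pi^{-1}(U)$ has $k_u$ neighbors in $U$, then

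$$R(U)\le\prod_uk_u\le2^{\sum_u\binom{k_u}2}\le2^{2\ell\binom m2}.$$

Set $x=t\Psi$ and $\delta=16^\ell B^2x$, and assume $\delta\le1/2$. Define

$$w_j=2^{d_j}/\Psi,\qquad\phi(U)=2^{d(U)}R(U)/\Psi^m,\qquad\psi(U)=R(U)/\Psi^{m-1}.$$

Then $\sum_{j\in P}w_j\le1$, and $\phi,\psi\le1$ by (8). The key estimates are

$$\phi(U)\le2^{\ell m}\max_{j\in U}w_j,\qquad\psi(U)\le4^{\ell m}/\Psi\quad(\text{the latter for }m\ge2).\tag{9}$$

For the first, let $w$ be the maximum. If $w\ge2^{-\ell m}$, use $\phi\le1$. Otherwise fact 4 gives $\phi(U)\le w^m2^{\ell m(m-1)}\le w$.

For the second, use $\psi\le1$ if $\Psi\le4^{\ell m}$. Otherwise fact 4 gives $\Psi\psi(U)\le2^{\ell m(m-1)-2\ell m(m-2)}\le2^{\ell m}$.

*The sum $\Sigma_1$.* By fact 1,

$$\Sigma_1\le\Sigma_0:=\sum_{U\neq\emptyset}\phi(U)(Bx)^{|U|}.$$

By fact 3, $\Sigma_0\le e^Y-1$, where $Y$ is the same sum restricted to strongly connected sets. Charge each such set to a vertex of largest $w_j$. Fact 2 and (9) give

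$$Y\le\sum_{j\in P}w_j\sum_{m\ge1}B^{m-1}2^{\ell m}(Bx)^m\le2\delta.$$

Hence $\Sigma_1\le\Sigma_0\le4\delta$.

*The sum $\Sigma_2$.* Its terms are $\psi(U)x^{m-1}$. Since $|P|\le\Psi$, fact 2 and (9) show that strongly connected sets contribute at most

$$\sum_{m\ge2}4^{\ell m}(Bx)^{m-1}\le2\delta.$$

Any other linked set is a disjoint union $U_0\cup V$, where $V$ is a strong component with no outgoing arc inside the set, and $U_0\ne\emptyset$. By weak connectivity, some arc leads from $U_0$ into $V$. Given $U_0$, there are thus at most $2\ell d|U_0|B^{i-1}\le B^{|U_0|}B^{i-1}$ choices of $V$ with size $i$. Fact 3 gives

$$\psi(U_0\cup V)=R(U_0)\Psi^{-|U_0|}\psi(V)\le\phi(U_0).$$

These sets therefore contribute at most $\Sigma_0\sum_{i\ge1}(Bx)^{i-1}\le8\delta$.

Altogether, $\Sigma_1+\Sigma_2\le14\delta\le C^\ell d^2\Psi t$. This gives the first entry of the minimum. ∎

## E Proof of Proposition 4

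Suppose all steps before $j$ are correct. The list at $j$ is then a fixed list determined by $\mathcal A$. Every private set belongs to $j$, and at most $\Delta$ other sets are available. So the list has at most $2^{d_j}3^\Delta$ entries, and it contains the true group if $j$ is a parent.

The residual of the true group is centered normal with variance at most $\eta^2$. It fails with probability at most $2/n$. The residual of any other entry is independent noise plus a nonzero integer form in the coefficients. By Lemma 1(a), it passes with probability at most $2L\eta\sqrt{2\log n}$. A union bound over the lists, with $\sum_{j\in G}2^{d_j}\le W+g$, completes the proof. ∎

## F Proof of Theorem 3

**Success.** Here $\ell=1$. Only pairs with both factors in $U$ can change parent, so $R_\pi(U)\le2^{\min\{dm,\binom m2\}}$. Every type in $\mathcal M(g,d)$ therefore has

$$\Psi\le\Psi^*:=g2^d+2^{d+\min(d,g/2)}.$$

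Since $q\le p^2$, the condition $n\gg q^2\log p$ implies $n\gg q^2\log(np)$. Proposition 2 and Theorem 2 now give the result.

**Impossibility.** Passing to subsequences, it suffices to treat the cases $n\ll d^{-5}(\Psi^*)^2$ and $n\ll g^2\log p$.

In the first case we may assume $n\ge\sigma^2$, since extra observations only help. Take $g$ parents with $d$ siblings each, and put $r=\min\{d,\lfloor(g-1)/2\rfloor\}$. Let $2r+1$ of the parents condition on one another along a tournament with all out-degrees $r$. Condition all remaining CMEs on inactive factors.

Schrijver (1983) proved that a loopless $2r$-regular graph on $m$ vertices has at least $\{2^{-r}\binom{2r}r\}^m$ Eulerian orientations. Hence $\Lambda\ge2^{d+r}/(2r+1)$, and $\Psi\ge\Psi^*/(4d+2)$. Theorem 1 applies.

In the second case, give each of $g$ fixed parents one CME at level $+$, conditioned on an independent uniform choice among the other $p-g$ factors. By (A), $\min_i|\beta_i|\le M/g$ with probability tending to one as $M\to\infty$, uniformly in $g$. Reveal everything except the conditioning factor of the CME with the smallest coefficient. Each remaining law is then within Kullback–Leibler divergence $nM^2/(2\sigma^2g^2)$ of the law without that interaction term. Fano's inequality bounds the success probability by

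$$\frac{nM^2/(2\sigma^2g^2)+\log2}{\log(p-g)}\to0.$$

Letting $M\to\infty$ completes the proof. ∎

## G Proof of Theorem 4

**Success.** Apply Theorem 2 with $c=1$ and the third entry of the minimum. The Stage 1 term vanishes because $g^4\ll n$ and $p\le n$.

**Impossibility for $d\ge2$.** Eventually $gd\le p/2$. Fix $g$ parents, and give each in turn $d$ unused adjacent alias sets. This can be done in at least $\binom{p-gd}{d}^g\ge(p/2d)^{gd}$ ways.

There are at most $N$ alias sets, so the union $E$ takes at most $(eN/gd)^{gd}$ values. Some $E$ therefore admits at least $(gp/2eN)^{gd}$ assignments. Its type has $\Lambda\ge(\alpha g/e)^d$, and Theorem 1 applies.

**Impossibility for $d=1$.** Draw $g$ CMEs $(j_i,u_i,s_i)$ independently and uniformly. Their parents are distinct and their alias sets are distinct with probability $1-O(g^2/p)$. On that event they form a model in $\mathcal M(g,1)$.

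Since $n\ll g^4$, we can choose $h$ with $hg^2\to\infty$ and $h\sqrt n\to0$. Fix $K$, and form $K$ disjoint batches of $\lfloor g/K\rfloor$ indices. Half the mass of $f$ lies in $O(1/h)$ intervals of length $h$. By the birthday bound, with probability tending to one each batch contains two indices $i\ne i'$ with $|\beta_i-\beta_{i'}|\le h$. Choose one such pair per batch, using only the coefficients.

Call a chosen pair *swappable* if $j_i\sim u_{i'}$ and $j_{i'}\sim u_i$. Let $M=p(p-1)$ be the number of edges of $\Gamma$, and let $c_{jj'}$ count the common neighbors of $j$ and $j'$. The pairs are swappable independently. By Cauchy–Schwarz applied twice, each is swappable with probability

$$\frac1{M^2}\sum_{j,j'}c_{jj'}^2\ge\frac{\big(\sum_u\deg(u)^2\big)^2}{M^2p^2}\ge\frac{M^2}{p^2N^2}\ge\frac{\alpha^2}4.$$

Reveal all coefficients, all parents, and all CMEs outside the chosen pairs. For each chosen pair, reveal the unordered set $\{(u_i,s_i),(u_{i'},s_{i'})\}$. If $Z$ pairs are swappable, then $2^Z$ equally likely models remain. Each swap moves the mean by at most $2h\sqrt n$. By Lemma 1(b), the success probability is at most

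$$(1-\alpha^2/8)^K+Kh\sqrt n/\sigma+o(1).$$

Taking the limit along the sequence, and then $K\to\infty$, completes the proof. ∎
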